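\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\St}{\mathscr{S}_{\theta}}
\newcommand{\Sq}{\mathscr{S}_{Q}}
\newcommand{\Sth}{\mathscr{S}_{\theta,2}}
\newcommand{\Sqh}{\mathscr{S}_{Q,2}}
\newcommand{\tS}{\tilde{\mathcal{S}}}
\newcommand{\tR}{\tilde{\mathcal{R}}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{Estimation of Multidimensional Screening: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

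\begin{abstract}
We give a short proof of the main theorem of \citet{AZ}, which says that their
likelihood estimator of the taste distribution in a multidimensional screening
model is consistent and asymptotically normal, with a consistent variance
estimator. As in their paper, the tariff is known and smooth on the interior of the
set of perfectly screened products, the type and parameter spaces are compact, and
the parametric family is smooth, identified and correctly specified, with
nonsingular information. Convexity takes the place of the Invariance of Domain
Theorem, and one inequality for the square root of the likelihood ratio takes the
place of the theory of extremum estimators. The argument also covers an unknown
tariff that is sufficiently smooth on a region where purchases have a density
bounded away from zero.
\end{abstract}

\section{Introduction}

We revisit the large-sample theory of the screening model of \citet{RC}. A
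monopolist posts a tariff for a good with several attributes, and each buyer
privately knows how much she values each of them. \citet{AZ}, henceforth AZ, show
that marginal prices reveal the tastes of the perfectly screened buyers, and they fit
a parametric density to these tastes by truncated maximum likelihood. Their main
theorem (AZ, Theorem 1) assumes a known tariff and a regular, correctly specified
family. It establishes consistency, asymptotic normality, and consistency of the
estimated variance.

The original proof has a topological part and a statistical part. The first uses
Brouwer's Invariance of Domain Theorem to ensure that marginal prices exist at the
relevant purchases. The second draws on four results in \citet{NM}: an
identification lemma, a uniform law of large numbers, a consistency theorem for
extremum estimators, and a lemma on averages at estimated parameters.

We prove the whole theorem without these results, in three steps. First, the
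allocation rule is the gradient of the buyers' indirect utility, so minimizing over
a small ball shows that it maps open sets of perfectly screened types to open sets.
Second, we work with the likelihood ratio, which here is a continuous function on a
compact set. On a typical sample path, the inequality $\log x\le 2(\sqrt{x}-1)$
shows in one line that the truth is the only limit point of the estimator. Third, we
linearize the score on the same path. Probability enters only through the strong law
for bounded variables and, at the very end, the central limit theorem and Slutsky's
lemma.

The simpler argument also gives a little more. Consistency holds almost surely, and
densities at false parameter values may vanish. The conditions that AZ place on the
family allow such zeros, but the uniform convergence asserted in their proof can
then fail (Example \ref{ex}). In Appendix \ref{app:ext} we apply the argument to
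their estimator for an unknown tariff with $S+1$ bounded derivatives, on a region
where purchases have a density bounded below. There an elementary inequality for
polynomials replaces the analysis that AZ adapt from \citet{KT}. With $J$ attributes
and a suitable mesh, $S>1+J/2$ is enough, whereas AZ require $S>J+3$.

Our ingredients are classical, and what we offer is the short route through them.
Proving consistency and then expanding the score goes back to \citet{Cramer} and
\citet{Wald}; see \citet{vdV}, \citet{Geyer} and \citet{Chen} for streamlined
treatments. The square-root inequality underlies the Hellinger approach to
likelihood, as in \citet{vdG}. Obtaining convergence for all continuous functions
from countably many is the device of \citet{Var}, and subsequence arguments on a
fixed sample path are familiar from mixture models \citep{Jewell}. Our first step is
a local form of the duality between strict convexity and smoothness
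\citep[Section 26]{Rock}, combined with the envelope formula of \citet{Rochet}.
Finally, the polynomial inequality is a one-sided norming-set bound \citep{JSW}.
Closely related bounds are used in boundary regression by \citet{JMR}, \citet{DNS}
and \citet{STM}, and \citet{Bauer} study rates of estimation from noiseless data.

\medskip
\noindent\textbf{Notations.} We keep the symbols of AZ where possible. The Euclidean
norm is $\|\cdot\|$, the interior of a set is $\inte(\cdot)$, and $\nabla$ and
$\mathcal{H}$ are the gradient and the Hessian. Open means open in $\R^J$, and
$\log 0=-\infty$. All proofs are in Appendix \ref{app:proofs}.

\section{The Model}

A buyer of type $\theta\in\R^J_+$ who pays $p$ for a product $q\in\R^J$ obtains
$\theta\cdot q-p$. The product costs the seller $C(q)$, and an outside option $q_0$
is available at the price $p_0$. The primitives are those of AZ, Assumption 1.

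\begin{assumption}\label{a1}
(a) Types have a positive, continuously differentiable density $f_\theta$ on a
convex compact support $\St$ with nonempty interior. (b) $C$ is twice continuously
differentiable, the eigenvalues of $\mathcal{H}C$ lie in a compact subset of
$(0,\infty)$, and $p_0\ge C(q_0)$.
\end{assumption}

Like AZ, we take the description of the equilibrium from \citet{RC}, and we need
only the following part of it. Under Assumption \ref{a1}, the optimal mechanism
consists of a \emph{continuous} allocation rule $\fq$ on $\St$ and a tariff $\fp$ on
$\Sq=\fq(\St)$ such that
\begin{equation}\label{ic}
\fu(t):=t\cdot\fq(t)-\fp(\fq(t))\ \ge\ t\cdot q-\fp(q)
\qquad\text{for all } t\in\St,\ q\in\Sq .
\end{equation}
Let $\Sqh$ be the set of products other than $q_0$ that are chosen by exactly one
type. The types in $\Sth=\fq^{-1}(\Sqh)$ are called perfectly screened.

\begin{assumption}\label{a2}
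On $\inte(\Sqh)$, the tariff $\fp$ is (a) differentiable and (b) twice continuously
differentiable with a nonsingular Hessian.
\end{assumption}

This is part (b) of Assumption 2 in AZ, whose other parts we do not use. We have
split it because the main theorem needs differentiability alone.

\begin{lemma}\label{l1}
Let Assumptions \ref{a1} and \ref{a2}-(a) hold. (a) If $\fq(t)\in\inte(\Sqh)$, then
$t=\nabla\fp(\fq(t))$. (b) If $O\subseteq\Sth$ is open, then $\fq(O)$ is open, and
hence is contained in $\inte(\Sqh)$.
\end{lemma}

In words, a buyer in the interior of the perfectly screened region chooses a product
at which marginal prices exist, and those prices are her type.

\section{Identification}

The researcher observes purchases $Q=\fq(\theta)$ and payments $P=\fp(Q)$. Lemma
\ref{l1} quickly gives the nonparametric result that motivates the estimator (AZ,
Lemma 3).

\begin{lemma}\label{l2}
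Under Assumptions \ref{a1} and \ref{a2}, the law of $(Q,P)$ and the outside option
$q_0$ determine $\fp$, the sets $\inte(\Sqh)$ and $\inte(\Sth)$, and the density
$f_\theta$ on $\inte(\Sth)$.
\end{lemma}

AZ also classify the remaining products and recover linear marginal costs from the
seller's optimality conditions. Their Theorem 1 does not depend on those results,
and we do not revisit them.

\section{Estimation}

The data are $Q_i=\fq(\theta_i)$, $i=1,\dots,n$, where the $\theta_i$ are i.i.d.\
with density $f_\theta$. In this section $\fp$, $\St$, $\Sth$ and $\Sqh$ are known.
Fix a nonempty open set $\tS\subseteq\Sth$ and a convex compact set
$\Gamma\subset\R^D$. Given functions $f(\cdot;\gamma)$ on $\St$, $\gamma\in\Gamma$,
put
\[
Z(\gamma)=\int_{\tS}f(t;\gamma)\,dt,\qquad
g(t;\gamma)=\frac{f(t;\gamma)}{Z(\gamma)},\qquad
\fL(t;\gamma)=\begin{cases}\log g(t;\gamma)&\text{if }t\in\tS,\\
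0&\text{otherwise.}\end{cases}
\]

\begin{definition}\label{def}
The family $f$ is regular if
(i) each $f(\cdot;\gamma)$ is a probability density on $\St$;
(ii) $Z>0$, and distinct values of $\gamma$ give distinct functions
$g(\cdot;\gamma)$ on $\tS$;
(iii) $f$ is twice continuously differentiable on $\St\times\Gamma$; and
(iv) $\mathbb{E}[\nabla_\gamma\fL(\theta;\gamma)\nabla_\gamma\fL(\theta;\gamma)^\top]$
is positive definite for each $\gamma$.
\end{definition}

\begin{assumption}\label{a3}
The family $f$ is regular, and $f_\theta=f(\cdot;\gamma_0)$ for some
$\gamma_0\in\inte(\Gamma)$.
\end{assumption}

These are Definition 1 and Assumption 4 of AZ, where $Z>0$ is implicit because $Z$
appears in denominators. Let $\Sigma$ be the matrix in (iv) at $\gamma_0$. With sums
taken over the observations with $Q_i\in\inte(\Sqh)$, let $\hat\gamma$ be any
measurable maximizer over $\Gamma$ of $\sum_i\fL(\nabla\fp(Q_i);\gamma)$, and
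let\footnote{AZ sum over all $Q_i\in\Sqh$. At a boundary product the gradient need
not exist, and their proof reads it as the buyer's type. By Lemma \ref{l1}-(b) that
type is outside $\tS$, so the additional terms are zero.}
\[
\hat\Sigma=\frac1n\sum_i
\nabla_\gamma\fL(\nabla\fp(Q_i);\hat\gamma)\,
\nabla_\gamma\fL(\nabla\fp(Q_i);\hat\gamma)^\top .
\]

\begin{theorem}[AZ, Theorem 1]\label{t1}
Let Assumptions \ref{a1}, \ref{a2}-(a) and \ref{a3} hold. Then
$\hat\gamma\to\gamma_0$, $\hat\Sigma\to\Sigma$ and $\hat\Sigma^{-1}\to\Sigma^{-1}$
almost surely, and
$\sqrt n(\hat\gamma-\gamma_0)\overset{d}{\to}N(0,\Sigma^{-1})$.
\end{theorem}

The hypotheses of AZ imply ours, and our conclusions imply theirs.

\subsection{Discussion}

The shortest earlier route that we know to the statistical part of Theorem \ref{t1}
is Wald's argument, in the form given by \citet[Theorem 5.14]{vdV} or \citet{Chen},
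followed by Cram\'er's expansion. It applies Jensen's inequality to the expected log
likelihood, passes to suprema over shrinking balls, interchanges a limit and an
expectation, and extracts a finite subcover. A further uniformity argument is then
needed for the Hessian and for $\hat\Sigma$.

We keep the expansion, but Wald's argument shrinks to the single display
\eqref{key}. All three passages to the limit use one fact, \eqref{lln}, whose proof
takes two sentences. The saving comes from the screening model. Because $\St$ is
compact and $f_\theta>0$, the likelihood ratio is bounded and continuous, even when
its logarithm is not. The next example shows that this distinction matters.

\begin{example}\label{ex}
Let $J=D=3$, let $\Gamma$ be a closed ball containing $\St$, and take
$f(t;\gamma)\propto\|t-\gamma\|^2$ with $\gamma_0\in\inte(\Gamma)\setminus\St$.
Conditions (i)--(iii) are immediate. On $\tS$ the score is
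$2(\gamma-t)/\|\gamma-t\|^2$ minus a constant vector. It is square integrable in
three dimensions, and no nontrivial linear combination of its entries vanishes on an
open set, so (iv) holds too. The expected log likelihood is finite for every
$\gamma$. Yet the sample log likelihood equals $-\infty$ at $\gamma=\theta_i$
whenever $\theta_i\in\tS$. Thus Assumptions \ref{a1} and \ref{a3} do not make the
log likelihood converge uniformly. The example concerns the family only, and we do
not solve the seller's problem for it.
\end{example}

\section{Conclusion}

Under the assumptions of AZ, the large-sample theory of their estimator follows from
the buyers' incentive constraints, the continuity of the allocation rule, and two
short calculations with the likelihood ratio. The argument relies on compact type
and parameter spaces and on payments observed without error. With noisy payments,
types are no longer recovered fast enough for it to apply.

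\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{assumption}{section}

\section{Appendix: Extensions}\label{app:ext}

Here $\fp$ and $\Sth$ are unknown, and the payments $P_i=\fp(Q_i)$ are observed. Fix
an integer $S\ge1$. Let $\mathcal{R}_n\subseteq\Sqh$ be a union of $M_n^J$ disjoint
rectangles, called cells, whose sides lie between fixed positive multiples of
$1/M_n$.

\begin{assumption}\label{aA}
(a) The partial derivatives of $\fp$ up to order $S+1$ are continuous on
$\mathcal{R}_n$ and bounded there by a constant $B$. (b) On $\mathcal{R}_n$, $Q$ has
a density bounded below by a positive constant. Neither constant depends on $n$.
(c) $M_n\to\infty$ and $M_n^J\log n/n\to0$.
\end{assumption}

Parts (a) and (b) are Assumption A.1 of AZ. We state the bound for the lower orders
explicitly, since their choice of the constant $c_2$ below presupposes it.

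Fix $c_1>0$ and $c_2>B$. On a cell with lower vertex $\underline q$, call a
polynomial of degree at most $S$ in $q-\underline q$ \emph{admissible} if each
coefficient of degree $k$ belongs to $c_1^{-1}M_n^{k-S-1}\mathbb{Z}\cap[-c_2,c_2]$.
The upper fit has the smallest integral over the cell among the admissible
polynomials that are at least $P_i$ at every $Q_i$ in the cell. The lower fit is
defined symmetrically, and ties are broken by a fixed rule. The estimator $\hat\fp$
of AZ is the average of the two fits, differentiated cell by cell.

\begin{lemma}\label{lA}
Under Assumption \ref{aA}, almost surely, every partial derivative of $\hat\fp-\fp$
of order $k\in\{0,\dots,S\}$ is $O(M_n^{k-S-1})$ uniformly on $\mathcal{R}_n$.
\end{lemma}

The researcher now chooses the set $\tR=\fq(\tS)$ of products to be used. Let
$\tau(q)$ be the point of $\St$ nearest to $\nabla\hat\fp(q)$. For $Q_i\in\tR$,
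put\footnote{The definition displayed in AZ integrates over $\mathcal{R}_n$, but
their proof integrates over $\tR$, and we follow the proof. We also project inside
the integral, so that $f$ is evaluated only on its domain.}
\[
\check\fL_i(\gamma)=\log\frac{f(\tau(Q_i);\gamma)}{\check Z(\gamma)},\qquad
\check Z(\gamma)=\int_{\tR}f(\tau(q);\gamma)\,|\det\mathcal{H}\hat\fp(q)|\,dq,
\]
and put $\check\fL_i=0$ otherwise. Let $\check\gamma$ be a measurable maximizer of
$\sum_i\check\fL_i$ over $\Gamma$, and let
$\check\Sigma=n^{-1}\sum_i\nabla\check\fL_i(\check\gamma)
\nabla\check\fL_i(\check\gamma)^\top$.

\begin{theorem}\label{tA}
Let Assumptions \ref{a1}--\ref{a3} and \ref{aA} hold, let
$\tR\subseteq\mathcal{R}_n$ for all $n$, and suppose that $\sqrt n\,M_n^{1-S}\to0$.
Then the conclusions of Theorem \ref{t1} hold for $\check\gamma$ and
$\check\Sigma$.
\end{theorem}

Theorem A.1 of AZ is the case $M_n\asymp(n/\log n)^{1/(S+1+J)}$ with $S>J+3$. When
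$S>1+J/2$, one can instead take $M_n\asymp n^a$ with $1/(2S-2)<a<1/J$.

\section{Appendix: Proofs}\label{app:proofs}

Theorem \ref{t1} depends only on Lemma \ref{l1}.

\paragraph{Proof of Lemma \ref{l1}.}
Part (a) is the first-order condition in \eqref{ic}. For part (b), applying
\eqref{ic} to two types $t$ and $x$ gives
\begin{equation}\label{sand}
\fq(t)\cdot(x-t)\le\fu(x)-\fu(t)\le\fq(x)\cdot(x-t).
\end{equation}
As $\fq$ is continuous, so is $\fu$, and $\nabla\fu=\fq$ on $O$. Fix $t\in O$ and
$q=\fq(t)$. By \eqref{sand}, $t$ minimizes $\fu(x)-q\cdot x$ over $O$. It is the
only minimizer, because every minimizer satisfies $\fq(x)=q$ and only one type buys
$q$. Take a closed ball in $O$ centered at $t$. By compactness, for all $q'$ near
$q$ the function $\fu(x)-q'\cdot x$ is larger on the boundary of the ball than at
$t$. Its minimum over the ball is then attained at an interior point $x$, where
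$q'=\nabla\fu(x)=\fq(x)$. \qed

\paragraph{Proof of Lemma \ref{l2}.}
The map $t\mapsto(\fq(t),\,t\cdot\fq(t)-\fu(t))$ is continuous on the compact
support $\St$. Hence the support of $(Q,P)$ is its image, which is the graph of
$\fp$. Let $V$ be the largest open subset of $\Sq\setminus\{q_0\}$ on which $\fp$ is
differentiable. By the first-order condition, each $q\in V$ is bought only by the
type $\nabla\fp(q)$. With Assumption \ref{a2}, this gives $V=\inte(\Sqh)$. The set
$\nabla\fp(V)\subseteq\Sth$ is open by the inverse function theorem and contains
$\inte(\Sth)$ by Lemma \ref{l1}, so it equals $\inte(\Sth)$. For Borel
$A\subseteq\inte(\Sth)$ we have $\Pr(\theta\in A)=\Pr(Q\in V,\ \nabla\fp(Q)\in A)$,
which determines the continuous density there. \qed

\paragraph{Proof of Theorem \ref{t1}.}
For functions $\phi$ on $\St$, and for $\gamma\in\Gamma$, write
\[
\mu_n\phi=\frac1n\sum_{i:\,\theta_i\in\tS}\phi(\theta_i),\qquad
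\mu\phi=\int_{\tS}\phi f_\theta,\qquad
r_\gamma=\frac{g(\cdot;\gamma)}{g(\cdot;\gamma_0)},\qquad
s_\gamma=\frac{\nabla_\gamma r_\gamma}{r_\gamma}.
\]
By Lemma \ref{l1}, $\hat\gamma$ maximizes $\mu_n\log r_\gamma$ and
$\hat\Sigma=\mu_n(s_{\hat\gamma}s_{\hat\gamma}^\top)$. Since $f_\theta$ and $Z$ are
positive, $r_\gamma(t)$ and its first two derivatives in $\gamma$ are uniformly
continuous on the compact set $\St\times\Gamma$. Let $s$ and $H$ be these two
derivatives at $\gamma_0$. Then $s=s_{\gamma_0}$ and $\Sigma=\mu(ss^\top)$. For
every $\gamma$ we have $\mu r_\gamma=Z(\gamma_0)=\mu1$, and differentiating gives
$\mu s=0$ and $\mu H=0$.

By the strong law, almost surely $\mu_n\psi\to\mu\psi$ for all polynomials $\psi$
with rational coefficients. These are uniformly dense in the continuous functions on
$\St$, and $\mu_n$ and $\mu$ have mass at most one, so on every such sample path,
and along any subsequence,
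\begin{equation}\label{lln}
\mu_n\phi_n\to\mu\phi\quad\text{whenever $\phi$ is continuous and
$\phi_n\to\phi$ uniformly.}
\end{equation}
Fix such a path.

First, suppose that $\hat\gamma\to\gamma$ along a subsequence. Using
$r_{\gamma_0}=1$, then $\log x\le2(\sqrt x-1)$, then \eqref{lln}, and finally
$\mu r_\gamma=\mu1$, we get
\begin{equation}\label{key}
0\ \le\ \mu_n\log r_{\hat\gamma}\ \le\ 2\mu_n\big(\sqrt{r_{\hat\gamma}}-1\big)
\ \longrightarrow\ 2\mu\big(\sqrt{r_\gamma}-1\big)
\ =\ -\mu\big[(\sqrt{r_\gamma}-1)^2\big].
\end{equation}
So the continuous function $r_\gamma$ equals one on the open set $\tS$, and
$\gamma=\gamma_0$ by Definition \ref{def}-(ii). As $\Gamma$ is compact,
$\hat\gamma\to\gamma_0$. Hence $s_{\hat\gamma}\to s$ uniformly, and \eqref{lln}
gives $\hat\Sigma\to\Sigma$ and thus $\hat\Sigma^{-1}\to\Sigma^{-1}$.

Second, let $h=\hat\gamma-\gamma_0$. Uniformly on $\St$, we have
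$\nabla_\gamma r_{\hat\gamma}=s+Hh+o(\|h\|)$ and
$r_{\hat\gamma}=1+s^\top h+o(\|h\|)$. Dividing and applying \eqref{lln},
\begin{equation}\label{lin}
\mu_ns_{\hat\gamma}=\mu_ns+\mu_n(H-ss^\top)h+o(\|h\|)=\mu_ns-\Sigma h+o(\|h\|).
\end{equation}
The left side is zero for large $n$, because $\hat\gamma$ is then an interior
maximizer. Since $\Sigma$ is invertible, $\|h\|=O(\|\mu_ns\|)$, and therefore
\begin{equation}\label{end}
\sqrt n\,h=\Sigma^{-1}\sqrt n\,\mu_ns+o(1)\,\big(1+\|\sqrt n\,\mu_ns\|\big).
\end{equation}
This holds on almost every path. Now $\mu_ns$ is an average of bounded i.i.d.\
vectors with mean zero and variance $\Sigma$, so the central limit theorem and
Slutsky's lemma finish the proof. \qed

\paragraph{Proof of Lemma \ref{lA}.}
We begin with polynomials $v$ of degree at most $S$ on the unit cube, and write
$\|v\|_1=\int|v|$. They form a finite-dimensional space, so there is a $K$ such that
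$v$ and all its partial derivatives are bounded by $K\|v\|_1$. Fix an integer
$N\ge4JK$ and divide the cube into $N^J$ equal subcubes. On each of them $v$ varies
by at most $\|v\|_1/4$. Suppose that $\int v\le0$ and that every subcube contains a
point where $v\ge-\delta$, with $\delta\ge0$. Then $v\ge-\delta-\|v\|_1/4$
everywhere, so
\begin{equation}\label{norm}
\|v\|_1=\int v+2\int\max(-v,0)\le2\delta+\tfrac12\|v\|_1,
\qquad\text{and hence}\qquad\|v\|_1\le4\delta .
\end{equation}

Divide each cell in the same way. By Assumption \ref{aA}-(b), the probability that
some subcell contains no $Q_i$ is at most $(NM_n)^J\exp(-cn/M_n^J)$ for a constant
$c>0$. This is summable by Assumption \ref{aA}-(c). So, almost surely, all subcells
are occupied for large $n$.

On a given cell, take the Taylor polynomial of $\fp$ of degree $S$ at
$\underline q$. Add a fixed multiple of $M_n^{-S-1}$ large enough to put it above
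$\fp$, and round each coefficient up to its grid. The monomials in $q-\underline q$
are nonnegative on the cell, so the result $w$ still satisfies $w\ge\fp$. It is
admissible for large $n$, and the derivatives of $w-\fp$ of order $k\le S$ are
$O(M_n^{k-S-1})$, uniformly over cells. In particular, the upper fit exists. Let $v$
be the upper fit minus $w$. Optimality gives $\int v\le0$, and the constraints give
$v(Q_i)\ge\fp(Q_i)-w(Q_i)\ge-\delta$ with $\delta=O(M_n^{-S-1})$. Rescaling the cell
to the unit cube and using \eqref{norm}, the derivatives of $v$ of order $k$ are
$O(\delta M_n^k)$. This proves the bound for the upper fit. Replacing $\fp$ with
$-\fp$ proves it for the lower fit. \qed

\paragraph{Proof of Theorem \ref{tA}.}
Put $\epsilon_n=M_n^{1-S}=o(n^{-1/2})$, which forces $S\ge2$. Fix a path on which
\eqref{lln} and the bounds of Lemma \ref{lA} hold. By Lemma \ref{l1}, $\tR$ is open,
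$\nabla\fp$ maps it bijectively onto $\tS$, and $Q_i\in\tR$ exactly when
$\theta_i\in\tS$. A change of variables gives
$Z(\gamma)=\int_{\tR}f(\nabla\fp;\gamma)\,|\det\mathcal{H}\fp|$.

On the bounded set $\tR$, both $\tau-\nabla\fp$ and
$\det\mathcal{H}\hat\fp-\det\mathcal{H}\fp$ are uniformly $O(\epsilon_n)$. Also, $f$
and $\nabla_\gamma f$ are Lipschitz in $t$, uniformly in $\gamma$. Hence
$\check Z-Z$ and its gradient are $O(\epsilon_n)$ on $\Gamma$. As $Z$ and $f_\theta$
are bounded away from zero, the ratios
$\check r_i(\gamma)=\exp[\check\fL_i(\gamma)-\check\fL_i(\gamma_0)]$ satisfy
\begin{equation}\label{pert}
|\check r_i(\gamma)-r_\gamma(\theta_i)|
+\|\nabla\check r_i(\gamma)-\nabla_\gamma r_\gamma(\theta_i)\|=O(\epsilon_n),
\end{equation}
uniformly in $\gamma$ and in the $i$ with $\theta_i\in\tS$. Therefore
\[
0\le\frac1n\sum_{i:\,\theta_i\in\tS}\log\check r_i(\check\gamma)
\le2\mu_n\big(\sqrt{r_{\check\gamma}}-1\big)+O(\sqrt{\epsilon_n}),
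\]
and the limit in \eqref{key} yields $\check\gamma\to\gamma_0$. Now
$r_{\check\gamma}\to1$ uniformly, so \eqref{pert} gives
$\nabla\check\fL_i(\check\gamma)=s_{\check\gamma}(\theta_i)+O(\epsilon_n)$ for the
same $i$. It follows from \eqref{lln} that $\check\Sigma\to\Sigma$, and from the
first-order condition that $\mu_ns_{\check\gamma}=o(n^{-1/2})$. Thus \eqref{lin},
with $h=\check\gamma-\gamma_0$, gives $\|h\|=O(\|\mu_ns\|+n^{-1/2})$. This implies
\eqref{end}, and the conclusion follows as before. \qed

\end{document}
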